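\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}

\newcommand{\beq}{\begin{equation}}
\newcommand{\eeq}{\end{equation}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\im}{\mathrm{Im}\,}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\begin{center}
{\LARGE
Keep It Short:
\vskip0.5cm
Optimal Laplace Inversion for Heavy-Tailed Sums in the Bondesson Class
}
\vskip1.0cm
Claude. Autonomous unpublished manuscript
\vskip1.0cm
{\Large Abstract:\\}
\end{center}
\parbox[t]{\textwidth}{
We determine how many values of the Laplace transform are needed to compute a tail probability of a distribution in the Bondesson class. This class contains all sums of independent lognormal, Pareto and heavy-tailed Weibull variables, and all compound Poisson sums with a completely monotone severity density. An absolute error $\varepsilon$ requires $(1+o(1))\log(1/\varepsilon)/\log 86.28\ldots$ exact values in the worst case, even for adaptive randomized algorithms. The same number suffices for every distribution in the class, apart from an additive term that is doubly logarithmic in a condition number and is bounded at levels above twice the median. The number $86.28\ldots$ is the inverse square of Halphen's constant. If only real arguments are allowed, it is replaced by $1+\sqrt2$. We also give a formula with universal weights that recovers any such tail probability to within $5.5\cdot10^{-13}$ from the roots of seven scalar equations. For compound Poisson sums with lognormal or spliced severities, $O(\log(1/\varepsilon))$ values, plus the same additive term, suffice uniformly in the frequency. In the spliced case the level must exceed the splice point by a factor of order $\log(1/\varepsilon)$.}

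\section{Introduction}

The operational Value at Risk (VAR) of a bank is a high quantile of a sum of many heavy-tailed losses. Similar sums describe insurance claims and interference in radio networks. Their distributions are rarely known in closed form, but their Laplace transforms, or moment generating functions (MGFs) $M(z)=\EE\, e^{-zS}$, are easily assembled from those of the components. The practical question is how many values of $M$ are needed to find $\bar F(s)=\PP(S>s)$ to a given accuracy, and whether this number must grow with the number of losses.

Halperin \cite{Halperin} approached the computation by collapsing the inversion contour onto the branch cut of $M$. This gives a real integral of the discontinuity across the cut, which can then be evaluated by quadrature\footnote{For Pareto claims, related representations appear in Ref.~\cite{AK}.}. Very efficient quadratures for integrals around a cut were obtained by Trefethen, Weideman and Schmelzer \cite{TWS} from best rational approximations to the exponential. With $n$ nodes they converge like $H^n$, where $H=1/9.28902\ldots$ is Halphen's constant. The error bound, however, is proportional to the size of the transform along the cut. This is harmless when the tail is itself a mixture of exponentials \cite{DP}, but aggregation destroys the bound. For a Poisson sum with frequency $\lambda$ and finite-mean Pareto severity, the discontinuity is exponentially large in $\lambda$ and oscillates.

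We show that aggregation need not slow the convergence. For every distribution in the Bondesson class (Sect.~2), and every level with $\PP(S<s)>0$, the tail probability can be found to within $\varepsilon$ from
\[
(1+o(1))\,\frac{\log(1/\varepsilon)}{\log H^{-2}}+2\log_2\log_2(2\kappa),
\qquad \kappa=\frac{s}{\EE(s-S)_+},
\]
exact values of $M$. Here $o(1)$ depends on $\varepsilon$ alone, and the second term is less than $8$ once $s$ exceeds the median by a tenth of a percent. No algorithm, adaptive or randomized, can improve the first term. Thus a sum of arbitrarily many independent lognormal variables with arbitrary parameters needs, to leading order, no more values than the hardest single mixture of exponentials. We also find the optimal constant when $M$ may be evaluated only on the positive axis.

Behind this result is an explicit formula in which the quadrature nodes are prescribed values of the exponent $sz+\log M(z)$, rather than of $z$. Its error bound is one number for the entire class. For a regularly varying tail in the class, a variant has a relative error bound that does not depend on the percentile level.

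Compound Poisson sums with lognormal or spliced severities, which are the models of Ref.~\cite{Halperin}, generally lie outside the Bondesson class. For them we prove a bound of the same form with a larger constant that does not depend on the frequency. The body of a spliced severity may be arbitrary, provided the level exceeds the splice point by a factor of order $\log(1/\varepsilon)$.

Other methods for these problems include general inversion rules \cite{AW}, direct Fourier integration \cite{LS}, Post--Widder extrapolation \cite{VT}, orthogonal expansions \cite{AGL}, gamma convolutions \cite{FHK}, sinh-shaped contours \cite{BL} and tensor networks \cite{RG}. We know of no earlier determination of the optimal rate for a class closed under aggregation. The idea of integrating with respect to the exponent is old. It underlies Zolotarev's formula for stable laws \cite{Zol} and numerical steepest descent \cite{HV}, and Kwa\'snicki \cite{Kw} developed it for L\'evy processes with completely monotone jumps. The positive integral of Sect.~3.1 follows quickly from Ref.~\cite{BKKK}, and we do not claim it as new.

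\section{Two classes of heavy-tailed distributions}

For a random variable $S\ge0$ and a level $s$ we write $F(s)=1-\bar F(s)$ and
\beq
M(z)=\EE\,e^{-zS}=e^{-\Phi(z)},\qquad h(z)=sz-\Phi(z).
\eeq
Throughout we assume $\PP(S<s)>0$, so that the condition number $\kappa=s/\EE(s-S)_+\ge 1$ is finite. If $s$ exceeds a median $s_{1/2}$, then $\kappa\le 2s/(s-s_{1/2})$. We set $\Omega=\mathbb{C}\setminus(-\infty,0]$, and $\mathbb{C}_+$ is the open upper half-plane.

An \emph{evaluation} returns the exact value of $M$, or of its analytic continuation, at one point chosen by the algorithm. The value at the conjugate point then follows by symmetry. We count evaluations only, and treat arithmetic as exact.

The \emph{Bondesson class} $\mathcal B$ consists of the distributions with
\beq
\label{B}
\Phi(z)=bz+\int_{(0,\infty)}\frac{z}{z+x}\,\mu(dx),\qquad z\in\Omega,
\eeq
where $b\ge0$ and $\mu$ is a positive measure with $\int\mu(dx)/(1+x)<\infty$. Equivalently, $S$ is infinitely divisible with a completely monotone L\'evy density. A function of the form (\ref{B}), plus a nonnegative constant, is called a complete Bernstein function.

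The class is closed under independent sums, positive scalings and positive shifts. It contains all mixtures of exponential distributions and all generalized gamma convolutions \cite{Bon,SSV}. In particular it contains Pareto laws, Weibull laws of shape at most one, and lognormal laws \cite{Thorin}. It also contains every compound Poisson sum with a completely monotone severity density, such as a generalized Pareto density on $(0,\infty)$ with positive shape, or a heavy-tailed Weibull density.

Our second class, $\mathcal S(L,x_0)$ with $L\ge1$ and $x_0\ge0$, constrains only the large losses. It consists of the distributions with $\Phi(z)=\int(1-e^{-zx})\,\nu(dx)$ whose L\'evy measure $\nu$ has a density $f$ on $(x_0,\infty)$ with the following property: $f$ is holomorphic in a neighborhood of $\{|w|>x_0,\ |\arg w|\le\pi/6\}$, and on this set
\beq
\label{sector}
|f(w)|\le\frac{L}{|w|}\,\nu\big[\,|w|/2,\,2|w|\,\big].
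\eeq
If $x_0>0$, we also require that large losses make up a fraction at least $1/L$ of all losses:
\beq
\label{fraction}
\lambda:=\nu(0,\infty)\le L\,\nu(x_0,\infty).
\eeq

A completely monotone density satisfies (\ref{sector}) with $L=4$, because $|f(w)|\le f(\re w)\le f(3|w|/4)$. For a lognormal density with log-variance $\sigma^2$,
\[
|f(xe^{i\vartheta})|=e^{\vartheta^2/2\sigma^2}f(x),\qquad
\int_{x/2}^{2x}f\ \ge\ xf(x)\int_{-\log2}^{\log2}e^{-v^2/2\sigma^2}dv ,
\]
so $L$ depends only on a lower bound for $\sigma$. Hence a compound Poisson sum with lognormal severity lies in $\mathcal S(L,0)$. A spliced severity with an arbitrary body and a power-law, Weibull or lognormal tail gives a member of $\mathcal S(L,x_0)$, with $x_0$ twice the splice point. In neither case does $L$ depend on the frequency.

\section{Tail probabilities from roots of the exponent}

\subsection{Tail probability as a positive integral}

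Let $S\in\mathcal B$, so that $s>b$, and let $S_t$ be the subordinator with $S_1=S$. The process $st-S_t$ has no positive jumps, and its Laplace exponent is $h$. For $q>0$ let $\varphi(q)$ be the unique positive solution of $h(z)=q$. We use three published facts.

First, $\varphi$ is a complete Bernstein function \cite[Proposition 1]{BKKK}. It therefore extends to a holomorphic map $\Omega\to\Omega$ that preserves $\mathbb{C}_+$, and $h(\varphi(q))=q$ on $\Omega$.

Second, by the exponential representation of such functions \cite[Theorem 6.10]{SSV}, there are a real constant $c$ and a measurable $\theta:(0,\infty)\to[0,1]$ with
\beq
\label{logphi}
\log\frac{\varphi(q)}{q}=c+\int_0^\infty\Big(\frac1{q+u}-\frac1{1+u}\Big)\theta(u)\,du,\qquad q\in\Omega .
\eeq
Differentiation gives
\beq
\label{dlog}
\frac1q-\frac{\varphi'(q)}{\varphi(q)}=\int_0^\infty\frac{\theta(u)\,du}{(q+u)^2},
\qquad
\frac{\varphi'(q)}{\varphi(q)}=\int_0^\infty\frac{(1-\theta(u))\,du}{(q+u)^2}.
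\eeq

Third, Kendall's identity \cite[Eq.~(4)]{BKKK} states, after a Laplace transform in time, that
\[
\int_y^\infty e^{-x\varphi(q)}\frac{dx}{x}=\int_0^\infty e^{-qt}\,\PP(st-S_t>y)\frac{dt}{t},\qquad q,y>0 .
\]
Differentiate this in $q$ and let $y\downarrow0$. We find that $\varphi'/\varphi$ is the Laplace transform of $t\mapsto\PP(S_t<st)$. The L\'evy measure is absolutely continuous, so $S_t$ has no atom except possibly at $bt$. This function of $t$ is therefore continuous. Comparison with Eq.~(\ref{dlog}) yields
\beq
\label{positive}
\PP(S_t>st)=t\int_0^\infty e^{-tu}\theta(u)\,du\quad(t>0),
\qquad
\bar F(s)=\int_0^\infty e^{-u}\theta(u)\,du .
\eeq
The distribution and the level now enter only through a function with values in $[0,1]$.

For $q\in\mathbb{C}_+$, the point $\varphi(q)$ is the \emph{only} solution of $h(z)=q$ in $\mathbb{C}_+$. Indeed, at any solution the inequality $\im h(z)>0$ means that $\int x|z+x|^{-2}\mu(dx)<s-b$. Two distinct solutions $z,z'$ would satisfy $\int x(z+x)^{-1}(z'+x)^{-1}\mu(dx)=s-b$, contrary to the Cauchy--Schwarz inequality.

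\subsection{A formula with universal weights}

Let $R_n$ be the best uniform approximation to $e^{-u}$ on $[0,\infty)$ among real rational functions of degree at most $n$, and let $E_n$ be its error. Gonchar and Rakhmanov \cite{GR} proved that $E_n^{1/n}\to H$, and Aptekarev \cite{Apt} that
\beq
\label{Halphen}
E_n\sim2H^{n+1/2},\qquad H^{-1}=9.28902\ldots
\eeq
We show in Appendix A that for even $n\ge2$
\beq
\label{Rn}
R_n(u)=w_0+\sum_{k=1}^{n}\frac{w_k}{u+q_k},
\eeq
where the $q_k$ form $n/2$ nonreal conjugate pairs. We number them so that $q_1,\dots,q_{n/2}\in\mathbb{C}_+$. We also show there that $e_n(u)=e^{-u}-R_n(u)$ has total variation at most $2(2n+1)E_n$.

By Eqs.~(\ref{dlog}) and (\ref{positive}),
\[
\bar F(s)-\sum_{k=1}^n w_k\Big(\frac1{q_k}-\frac{\varphi'(q_k)}{\varphi(q_k)}\Big)
=-\int_0^\infty e_n'(u)\,\theta(u)\,du .
\]
Writing $\theta=(\theta-\frac12)+\frac12$, we bound the right side in modulus by $(2n+1)E_n+E_n$. Since $\varphi'(q)=1/h'(\varphi(q))$, we have proved our first result.

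\begin{theorem}
\label{T1}
Let $S\in\mathcal B$, $\PP(S<s)>0$, and let $n\ge2$ be even. For $k\le n/2$ let $z_k$ be the unique solution in $\mathbb{C}_+$ of $sz-\Phi(z)=q_k$. Then
\beq
\label{universal}
\bigg|\bar F(s)-2\,\re\sum_{k=1}^{n/2}w_k\Big(\frac1{q_k}-\frac1{z_k\,(s-\Phi'(z_k))}\Big)\bigg|\le(2n+2)E_n .
\eeq
\end{theorem}

With the tabulated value $E_{14}=1.832\ldots\cdot10^{-14}$ \cite{CRV}, seven roots give an error below $5.5\cdot10^{-13}$. Each root is the fixed point of $z\mapsto(q_k+\Phi(z))/s$. This map sends $\mathbb{C}_+$ into a proper subset of itself, so its iterates converge from any starting point in $\mathbb{C}_+$, by the Schwarz lemma.

As a check, take $n=2$, where $q_1\approx0.5848+1.1855\,i$ and $w_1\approx-0.1689+0.8094\,i$. For the stable law $\Phi(z)=2\sqrt z$ and $s=1$, the root is $z_1=(1+\sqrt{1+q_1})^2$. This single term gives about $0.8375$, and the exact answer is $\mathrm{erf}(1)\approx0.8427$.

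\subsection{Relative error at high percentile levels}

Suppose that, for some $A\ge1$ and $\alpha>0$,
\beq
\label{potter}
\bar F(ts)\le A\,t^{-\alpha}\bar F(s),\qquad0<t\le1 .
\eeq
If $\bar F$ is regularly varying with tail index less than $\alpha$, Potter's bounds give one constant $A$, depending on the distribution, that works for all $s$. Since $S_t\le S$ for $t\le1$, Eq.~(\ref{positive}) implies
\beq
\label{Theta}
e^{-1}\int_0^U\theta(u)\,du\le\int_0^\infty e^{-u/U}\theta(u)\,du\le A\,U^{\alpha+1}\bar F(s),\qquad U\ge1 .
\eeq

We exploit this by making the approximant decay faster. Let $n\ge(\alpha+2)^2$ be even, put $j=\lceil\sqrt n\,\rceil$, and let $B(u)=1/(1+(u/U)^{2j})$. Choose $U\in[e^{2\sqrt n},2e^{2\sqrt n}]$ so that $B$ and $R_n$ have no common pole. Then
\[
R_n(u)B(u)=\sum_{k=1}^{n+2j}\frac{c_k}{u+\hat q_k},\qquad\sum_kc_k=0,
\]
with the $\hat q_k$ in nonreal conjugate pairs. By Eq.~(\ref{logphi}), $\int R_nB\,\theta\,du=\sum_kc_k\log(\varphi(\hat q_k)/\hat q_k)$. Moreover,
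\[
|e^{-u}-R_n(u)B(u)|\le E_nB(u)+e^{-u}(u/U)^{2j}\le E_nB(u)+(4j/U)^{2j}e^{-u/2}.
\]
Here $(4j/U)^{2j}\le e^{-4n+o(n)}=O(H^n)$, and (\ref{Theta}) bounds $\int e^{-u/2}\theta\,du$. Splitting at the points $2^iU$ and using $2j\ge\alpha+2$, we also get $\int B\theta\,du\le C_\alpha AU^{\alpha+1}\bar F(s)$ from (\ref{Theta}). This proves the following.

\begin{theorem}
\label{T2}
Let $S\in\mathcal B$ and $\PP(S<s)>0$, and assume (\ref{potter}). For even $n\ge(\alpha+2)^2$,
\[
\Big|\bar F(s)-\sum_kc_k\log\frac{\varphi(\hat q_k)}{\hat q_k}\Big|\le C_\alpha\,A\,e^{2(\alpha+1)\sqrt n}\,H^n\,\bar F(s),
\]
where $C_\alpha$ depends only on $\alpha$. The sum needs $n/2+\lceil\sqrt n\,\rceil$ roots, and $c_k,\hat q_k$ depend only on $n$.
\end{theorem}

\section{The optimal number of evaluations of the MGF}

Solving for a root may take many evaluations. We now reach the rate $H^n$ without solving for any root of $h$, and then show that this rate is optimal.

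We treat real evaluations at the same time. Let $E_n^+$ be the infimum of the uniform error in approximating $e^{-u}$ on $[0,\infty)$ by real rational functions of degree at most $n$ whose poles are all negative. Borwein \cite{Bor} showed that it is optimal to use a single repeated pole, and Andersson \cite{And} found the optimal rate in that case. Together their results give
\beq
\label{realrate}
(E_n^+)^{1/n}\to\sqrt2-1 .
\eeq
A multiple pole can be split into simple negative poles with an arbitrarily small change of the error.

Fix $0<\eta<1/10$. In this section, constants $C$ and implied constants depend only on $\eta$.

\subsection{Moving quadrature nodes away from the cut}

Rational approximations generate quadrature rules by residue calculus \cite{TWS,HT}. We need a version whose error involves the integrand only on a fixed compact subset of $\Omega$.

Let $\Gamma_\infty$ be the counterclockwise boundary of the half-strip $\{\re p\le1,\ |\im p|\le1\}$, and let $\Gamma$ be its part in $\re p\ge-3$. The function $\chi(\zeta)=((1+\zeta)/(1-\zeta))^2$ maps the unit disc conformally onto $\Omega$. For an integer $n\ge1$ put
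\[
u(t)=-n\chi(e^{it})=n\cot^2(t/2).
\]
Consider any finite sum $R(u)=w_0+\sum_kw_k/(u+q_k)$ with $q_k\in\Omega$. We measure its error by
\beq
\label{Delta}
d_j(R)=\frac1\pi\int_0^\pi\big(e^{-u(t)}-R(u(t))\big)\cos jt\,dt,\qquad
\Delta(R)=\sup_{j\ge1}\frac{|d_j(R)|}{j^2}.
\eeq
Clearly $\Delta(R)$ does not exceed the uniform error.

Choose the following constants in order:
\begin{itemize}
\item $\rho<1$ such that $\gamma=\chi^{-1}(\Gamma)$ lies in $|\zeta|\le\rho^2$;
\item an integer $D$ with $\rho^D\le e^{-4}$;
\item $\rho_1\in(\rho,1)$ with $\rho_1^{-2D}\le e^{\eta/2}$;
\item $\tau\in(\rho_1,1)$ such that $|\chi(\tau'\zeta)-\chi(\zeta)|\le\eta/2$ whenever $|\zeta|\le\rho_1$ and $\tau\le\tau'\le1$.
\end{itemize}
Put $K=\chi(\{|\zeta|\le\sqrt\tau\})$ and $\zeta_k=\chi^{-1}(q_k/n)$.

Let $V=\sum V_j\zeta^j$ be holomorphic on the closed disc $|\zeta|\le\tau^{-1/2}$, with maximum modulus $\|V\|$ there. By Cauchy's inequalities,
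\[
\frac1{2\pi i}\oint_{|\zeta|=1}\big(e^{n\chi}-R(-n\chi)\big)V\,d\zeta=\sum_{j\ge1}V_{j-1}d_j(R)=O\big(\Delta(R)\|V\|\big).
\]
The term containing $R$ is a linear combination of the values $V(\zeta_k)$, by the residue theorem. In the variable $p=\chi(\zeta)$, the other term is an integral along the two banks of the cut. Since $|(\chi^{-1})'(p)|\le|p|^{-1/2}$, it can be moved to $\Gamma_\infty$, up to orientation, and $\Gamma_\infty\setminus\Gamma$ contributes $O(e^{-3n}\|V\|)$. Hence there are numbers $a_k$, independent of $V$, with
\beq
\label{disc}
\Big|\frac1{2\pi i}\int_\gamma e^{n\chi}V\,d\zeta-\sum_ka_kV(\zeta_k)\Big|\le C\big(\Delta(R)+e^{-3n}\big)\|V\| .
\eeq

The function $J(\zeta)=\exp(n\chi(\tau\zeta)-n\chi(\zeta))$ is bounded by $e^{\eta n/2}$ on $|\zeta|\le\rho_1$. Its $j$-th Taylor coefficient is therefore at most $e^{\eta n/2}\rho_1^{-j}$ in modulus. Its Taylor polynomial $T$ of degree $Dn$ thus satisfies
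\[
\|T\|\le Ce^{\eta n},\qquad |J-T|\le Ce^{\eta n/2-4n}\ \mbox{ on }\gamma .
\]
For $G$ holomorphic in $\Omega$, apply (\ref{disc}) to $V(\zeta)=T(\zeta)\,G(\chi(\tau\zeta))\,\tau\chi'(\tau\zeta)$. On $\gamma$ we have $|e^{n\chi}|\le e^n$, so replacing $T$ by $J$ in the integral costs $O(e^{(\eta-3)n}\max_K|G|)$. The integral then becomes $\int e^{np}G(p)\,dp$ along $\chi(\tau\gamma)$. Letting $\tau'$ run from $\tau$ to $1$ joins the ends of this path to those of $\Gamma$ by arcs in $K$ on which $\re p\le\eta-3$. By Cauchy's theorem we may replace the path by $\Gamma$, at a cost of the same order. We have obtained the following.

\begin{lemma}
\label{L1}
Let $p_k=\chi(\tau\zeta_k)\in K$. There are weights $v_k$, depending only on $\eta$, $n$ and $R$, such that every $G$ holomorphic in $\Omega$ satisfies
\[
\Big|\frac1{2\pi i}\int_\Gamma e^{np}G(p)\,dp-\sum_kv_kG(p_k)\Big|\le Ce^{\eta n}\big(\Delta(R)+e^{-3n}\big)\max_K|G| .
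\]
Conjugate $q_k$ give conjugate $p_k$, and positive $q_k$ give positive $p_k$.
\end{lemma}

\subsection{Finding the scale}
\label{Sect:scale}

This step applies to any $S\ge0$. The function $h(z)=\log\EE\,e^{z(s-S)}$ is convex on $[0,\infty)$, with $h(0)=0$ and $h(1/s)\le1$. The inequality $e^y\ge e\,y_+$ gives $h(\kappa/s)\ge1$, and so $h(z)\ge sz/\kappa$ for $z\ge\kappa/s$. Hence there is a unique integer $j\in[0,\log_2(n\kappa)]$ such that $r=2^j/s$ satisfies $h(r)\le n<h(2r)$.

We find $j$ by doubling a trial index and then bisecting, and we also evaluate $h(r/2)$. The number of evaluations, all at positive points, is at most
\beq
\label{search}
2\log_2\log_2(2n\kappa)+O(1)\ \le\ 2\log_2\log_2(2\kappa)+O(\log 2n).
\eeq
If $h(r/2)\le-3n$, Markov's inequality gives $F(s)\le e^{-3n}$, and the algorithm returns the value $1$ for the tail. Otherwise
\beq
\label{scale}
-3n<h(r/2),\qquad h(r)\le n<h(2r).
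\eeq

\subsection{Nodes from an approximate distribution}

Let $S\in\mathcal B$ satisfy (\ref{scale}). Evaluate $h$ at $\ell$ equally spaced points of $[r/2,r]$, where $\ell=\ell(\eta)$ is chosen below. Take any distribution in $\mathcal B$ whose exponent $\tilde h$ agrees with $h$ at these points and at $r/2$, $r$ and $2r$. This is a finite linear moment problem for $(b,\mu)$, and it is solvable because the true distribution solves it. Let $\tilde\varphi$ be the inverse of $\tilde h$, as in Sect.~3.1.

The map $p\mapsto\tilde\varphi(np)/r$ sends $\Omega$ into $\Omega$, and by (\ref{scale}) it sends $1$ into $[1,2]$. By the Schwarz--Pick lemma it sends $K$ into a compact set $K'\subset\Omega$ that depends only on $\eta$.

By Eq.~(\ref{B}), the function $g(z)=h(rz)/(nz)$ has the form $c-\int\hat\mu(dx)/(z+x)$ with $\hat\mu\ge0$. By (\ref{scale}), $-6<g(1/2)\le g(1)\le1$. Therefore
\[
|g(z)-g(1)|=\Big|\int\frac{(z-1)\,\hat\mu(dx)}{(z+x)(1+x)}\Big|\le14\,|z-1|\,\sup_{x>0}\frac{x+1/2}{|x+z|}.
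\]
The same holds for $\tilde g(z)=\tilde h(rz)/(nz)$. So the differences $g-\tilde g$ are locally bounded in $\Omega$, uniformly in $S$, $s$, $n$ and $\ell$, and they vanish on an $\ell$-point grid in $[1/2,1]$. By Montel's theorem and the identity theorem, any sequence of such differences with $\ell\to\infty$ tends to zero uniformly on $K'$. We can thus fix $\ell(\eta)$ so that $|z|\,|g(z)-\tilde g(z)|\le\eta/2$ on $K'$. With a factor of two to spare, this gives
\beq
\label{close}
|h(\tilde\varphi(np))-np|\le\eta n,\qquad p\in K .
\eeq

Now define
\[
G(p)=e^{h(\tilde\varphi(np))-np}\,\frac{n\tilde\varphi'(np)}{\tilde\varphi(np)} .
\]
Each value of $G$ costs one evaluation of $M$, at the known point $\tilde\varphi(np)$. By Eq.~(\ref{dlog}), both $\varphi$ and $\tilde\varphi$ satisfy
\beq
\label{logder}
\Big|\frac{n\varphi'(np)}{\varphi(np)}\Big|\le\int_0^\infty\frac{du}{|p+u|^2}.
\eeq
In particular $\max_K|G|\le Ce^{\eta n}$.

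Eqs.~(\ref{dlog}) and (\ref{positive}), Fubini's theorem and the residue theorem give
\[
F(s)=\frac1{2\pi i}\int_{\Gamma_\infty}e^{np}\,\frac{n\varphi'(np)}{\varphi(np)}\,dp
=\frac1{2\pi i}\int_{\varphi(n\Gamma)}e^{h(z)}\frac{dz}z+O(e^{-3n}).
\]
On the other hand, $\int_\Gamma e^{np}G(p)\,dp$ is the integral of $e^{h(z)}/z$ along $\tilde\varphi(n\Gamma)$. Since $\Omega$ is simply connected, it remains to compare the ends of the two paths.

Let $p_*=-3+i$ and $z_*=\tilde\varphi(np_*)\in\mathbb{C}_+$. By (\ref{close}), $h(z_*)=np'$ with $|p'-p_*|\le\eta$. Thus $p'\in\mathbb{C}_+$, and the uniqueness proved in Sect.~3.1 forces $z_*=\varphi(np')$. The two upper ends are therefore joined by the arc $\varphi(n[p_*,p'])$. By (\ref{logder}), the integral along it is $O(e^{(\eta-3)n})$. The lower ends are treated by symmetry. Lemma~\ref{L1} now yields
\beq
\label{upper}
\Big|F(s)-\sum_kv_kG(p_k)\Big|\le Ce^{2\eta n}\big(\Delta(R)+e^{-3n}\big).
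\eeq
With $R=R_n$ and $n$ even, the sum takes $n/2$ evaluations and $\Delta(R)\le E_n$. With a nearly best approximant having simple negative poles, it takes at most $n$ real evaluations and $\Delta(R)\le2E_n^+$.

\subsection{A lower bound for all algorithms}

We use a Gaussian prior, a standard device in information-based complexity \cite{TWW}. Suppose that an algorithm makes at most $N$ evaluations. Put $n=2N$, or $n=N$ if all evaluations are at positive points, and take $s=1$.

For a continuous $g$ on $[0,\pi]$ with mean zero, set
\[
\bar F_g(y)=\frac1\pi\int_0^\pi e^{-yu(t)}(1+g(t))\,dt,\qquad
M_g(z)=1-\frac z\pi\int_0^\pi\frac{1+g(t)}{u(t)+z}\,dt .
\]
If $|g|\le1/2$, these are the tail and the MGF of a mixture of exponentials. Since $u(t)\ge1$ for $t\le\pi/2$, its distribution function is at least $(1-e^{-y})/4$. Integrating over $0\le y\le1$ shows that $\kappa\le4e<11$.

Assume that, for each such $g$, the algorithm finds $\bar F_g(1)$ to within $\varepsilon$ with probability at least $2/3$. Let
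\[
g(t)=\frac1{40}\sum_{j\ge1}\frac{\xi_j}{j^2}\cos jt,
\]
with independent standard normal $\xi_j$. Then $\EE\max|g|\le1/20$, so $|g|\le1/2$ with probability at least $9/10$. Supply the algorithm with values of $M_g$ for every $g$, stopping it after $N$ evaluations. It succeeds with overall probability at least $0.6$.

Condition on the internal randomness of the algorithm. Each evaluation reveals one or two real linear functionals of $(\xi_j)$, and the earlier answers determine which ones. By induction, $\bar F_g(1)$ is conditionally normal given all the answers. Its conditional variance is the squared distance of its coefficient vector from the span of the revealed functionals, which equals
\[
\frac1{40^2}\min_R\sum_{j\ge1}\frac{d_j(R)^2}{j^4}.
\]
Here $R$ runs over the real linear combinations of the real and imaginary parts of $1/(u+z_k)$, and the $z_k$ are the evaluation points. The conditional standard deviation is thus at least $\Delta(R)/40$, for some $R$ with at most $n$ simple poles placed symmetrically about the real axis.

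To bound $\Delta(R)$ from below, apply Lemma~\ref{L1} to this $R$ and to $G(p)=1/(p+u/n)$, for each $u\ge0$. These functions are uniformly bounded on $K\cup\Gamma_\infty$, and $\frac1{2\pi i}\int_{\Gamma_\infty}e^{np}G(p)\,dp=e^{-u}$. Hence
\[
\sup_{u\ge0}\Big|e^{-u}-\re\sum_k\frac{v_k}{p_k+u/n}\Big|\le Ce^{\eta n}\big(\Delta(R)+e^{-3n}\big).
\]
The set of the $p_k$ is symmetric, so the left side is at least $E_n$. For real evaluations it is at least $E_n^+$.

Since $He^{-2\eta}>e^{-3}$, Eq.~(\ref{Halphen}) gives $\Delta(R)\ge(He^{-2\eta})^n$ for all large $n$. We may assume that $n$ is large, because $N$ is only an upper bound. A normal variable with standard deviation $\sigma$ falls in a given interval of length $2\varepsilon$ with probability at most $0.8\,\varepsilon/\sigma$. Consequently
\beq
\label{lower}
\varepsilon\ge\tfrac1{60}\,(He^{-2\eta})^n .
\eeq
For real evaluations, (\ref{realrate}) gives the same bound with $\sqrt2-1$ in place of $H$.

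Finally, let $\eta$ tend to zero sufficiently slowly as $\varepsilon\to0$. The estimates (\ref{search}), (\ref{upper}) and (\ref{lower}) then give the main result of this paper.

\begin{theorem}
\label{T3}
Let $\Lambda=H^{-2}=86.28\ldots$ if $M$ may be evaluated anywhere in $\Omega$, and let $\Lambda=1+\sqrt2$ if it may be evaluated only on $(0,\infty)$. Below, $o(1)$ refers to $\varepsilon\to0$ and does not depend on $S$ or $s$.

(a) For each $\varepsilon$ there is a deterministic algorithm that, for every $S\in\mathcal B$ and every $s$ with $\PP(S<s)>0$, returns $\bar F(s)$ to within $\varepsilon$ after at most
\[
(1+o(1))\,\frac{\log(1/\varepsilon)}{\log\Lambda}+2\log_2\log_2(2\kappa)
\]
evaluations. It uses no other information about $S$.

(b) Suppose that an adaptive, possibly randomized, algorithm returns $\bar F(1)$ to within $\varepsilon$ with probability at least $2/3$, for every mixture of exponentials with $\kappa\le11$ at $s=1$. Then its worst-case number of evaluations on these distributions is at least $(1-o(1))\log(1/\varepsilon)/\log\Lambda$.
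\end{theorem}

\section{Compound distributions with lognormal or spliced severities}

Now let $S\in\mathcal S(L,x_0)$. The inverse $\varphi$ need not extend to $\Omega$, so we work in the $z$-plane. In this section constants depend only on $L$. Put
\[
\psi(y)=\int\min(1,x^2y^2)\,\nu(dx),\qquad m(y)=\int_{x\le1/y}x\,\nu(dx),\qquad y_*=\frac1{2x_0},
\]
with $y_*=\infty$ if $x_0=0$. Let $\Sigma=\{z\ne0:|\arg z|<2\pi/3\}$.

\subsection{The MGF to the left of the imaginary axis}

Let $a>x_0$ and $0\le\arg z<\pi/2$. In $\int_a^\infty e^{-zx}f(x)\,dx$, replace the path by the circular arc from $a$ to $ae^{-i\pi/6}$, followed by the ray of argument $-\pi/6$. Distant arcs contribute nothing, by (\ref{sector}). The new integral is holomorphic for $-\pi/3<\arg z<2\pi/3$. For $0\le\arg z<2\pi/3$, condition (\ref{sector}) bounds it by
\[
C\,e^{a\max(-\re z,\,0)}\,\nu[a/2,\infty).
\]
Together with reflection, this continues $\Phi$ to $\Sigma$. Take $a=1/y$ and use Taylor's formula for $x\le a$. This gives
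\beq
\label{local}
|\Phi(z)-z\,m(y)|\le C\psi(y),\qquad z\in\Sigma,\quad|z|\le4y,\quad y\le y_* .
\eeq
When $x_0>0$, the choice $a=2x_0$ gives
\beq
\label{global}
|\Phi(z)|\le C\lambda,\qquad z\in\Sigma,\quad\re z\ge-1/x_0 .
\eeq

Next we bound $\re\Phi(iy)=\int(1-\cos xy)\,\nu(dx)$ from below, for any $y>0$. Let $\epsilon_0=1/(4L^2)$, and let $I$ be the set of $x$ such that $|xy-2\pi k|<\epsilon_0$ for some integer $k\ge1$. By (\ref{sector}),
\[
\nu\big(I\cap(x_0,\infty)\big)\le L\int\nu(dt)\int_{I\cap[t/2,2t]}\frac{dx}x\le2L\epsilon_0\,\nu(1/y,\infty).
\]
Indeed, the inner integral vanishes for $t\le1/y$. Otherwise it meets at most $2ty/5$ intervals of $I$, and each contributes at most $4\epsilon_0/(ty)$.

The half-line $x>\max(x_0,1/y)$ has mass at least $\nu(1/y,\infty)/L$; when $x_0>1/y$ this follows from (\ref{fraction}). At least half of this mass lies outside $I$, where $1-\cos xy\ge1-\cos\epsilon_0$. For $x\le1/y$ we have $1-\cos xy\ge x^2y^2/3$. Hence
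\beq
\label{coercive}
\re\Phi(iy)\ge c\,\psi(y),\qquad y>0 .
\eeq

Let $z=ye^{i(\pi/2+\vartheta)}$, with $y\le y_*$ and $0\le\vartheta\le\delta$, where $\delta>0$ is small. Apply Cauchy's estimate to the function in (\ref{local}), and then use (\ref{local}) at the point $y$. With (\ref{coercive}), this gives
\[
\re\Phi(z)\ge-y\,m(y)\sin\vartheta+(c-C\delta)\psi(y)\ge-\Phi(y)\sin\vartheta+(c-C'\delta)\psi(y).
\]
For small $\delta=\delta(L)$ the last term is nonnegative, and so
\beq
\label{ray}
\re h\big(ye^{i(\pi/2+\vartheta)}\big)\le-h(y)\sin\vartheta,\qquad y\le y_*,\quad0\le\vartheta\le\delta .
\eeq

If $x_0>0$ and $y\ge y_*/2$, then $\psi(y)\ge\lambda/(16L)$. Also, (\ref{global}) and Cauchy's estimate give $|\Phi'|\le C\lambda x_0$ in the half-strip below. After decreasing $\delta$, we obtain from (\ref{coercive})
\beq
\label{strip}
\re\Phi(z)\ge0,\qquad-y_*\sin\delta\le\re z\le0,\quad\im z\ge y_*/2 .
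\eeq

\subsection{Tail probability as an integral over one arc}

Run the search of Sect.~\ref{Sect:scale}. Unless it has already returned an answer, (\ref{scale}) holds. Then
\[
0\le\int(1-e^{-rx/2})^2\,\nu(dx)=h(r)-2h(r/2)\le7n ,
\]
so $\psi(r)\le Cn$ and $-6n\le h(r)\le n$.

Assume that $s\ge C_1nx_0$, with $C_1$ large. Then $2r\le y_*$. For otherwise $\lambda\le16L\psi(r)\le Cn$, and $s/(4x_0)<sr=h(r)+\Phi(r)\le n+\lambda\le Cn$, a contradiction.

We may therefore use (\ref{local}) with $y=r$. It gives $h(z)=z(s-m(r))+O(n)$, and the choice $z=r$ shows that $r|s-m(r)|=O(n)$. Thus
\beq
\label{hbound}
|h(z)|\le C_0n,\qquad z\in\Sigma,\quad|z|\le4r ,
\eeq
where $C_0$ does not depend on $C_1$.

The body may have atoms, so we invert a slightly averaged distribution function. For real $\beta\ne0$,
\beq
\label{smooth}
\frac1\beta\int_s^{s+\beta}F(x)\,dx=\frac1{2\pi i}\int_{\re z=2r}e^{h(z)}k(z)\frac{dz}z,\qquad k(z)=\frac{e^{\beta z}-1}{\beta z}.
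\eeq

First let $x_0>0$, and take $\beta=\pm x_0e^{-s/x_0}$. In the strip $|\re z|\le y_*$ we have $|k(z)|\le C\min(1,|\beta z|^{-1})$. By (\ref{global}), we can deform the line into a contour with three parts:
\begin{itemize}
\item the arc $|z|=2r$, $|\arg z|\le\pi/2+\delta$;
\item two radial segments from its ends out to $|z|=y_*$;
\item two vertical half-lines from there to infinity.
\end{itemize}
Convexity and (\ref{scale}) give $h(y)\ge ny/(2r)$ for $y\ge2r$. So the radial segments contribute $O(e^{-n\sin\delta})$, by (\ref{ray}). By (\ref{strip}), the vertical half-lines contribute at most $C(1+s/x_0)e^{-s\sin\delta/(2x_0)}$. By (\ref{hbound}), replacing $k$ by $1$ on the arc costs at most $Ce^{C_0n-s/x_0}$. For large $C_1$, the last two bounds are also $O(e^{-n\sin\delta})$. The two signs of $\beta$ make the left side of Eq.~(\ref{smooth}) an upper and a lower bound for $F(s)$. Therefore
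\beq
\label{arc}
\bar F(s)=1-\frac1{2\pi}\int_{-\pi/2-\delta}^{\pi/2+\delta}\exp h(2re^{i\vartheta})\,d\vartheta+O(e^{-n\sin\delta}).
\eeq

If $x_0=0$, take $\beta>0$ and continue the radial segments to infinity. This is allowed because, in the region swept out, $e^h$ is bounded (by (\ref{ray}) where $\re z\le0$) and $k(z)/z=O(|z|^{-2})$. On the rays $|k|\le1$. Letting $\beta\downarrow0$ gives Eq.~(\ref{arc}) again.

By (\ref{hbound}), the integrand in Eq.~(\ref{arc}) is holomorphic and bounded by $e^{C_0n}$ in a fixed ellipse around the interval of integration. The $N$-point Gauss--Legendre rule therefore has error at most $Ce^{C_0n-cN}$ \cite[Theorem 19.3]{ATAP}. Taking $n$ and $N$ to be suitable multiples of $\log(1/\varepsilon)$, we reach our last result.

\begin{theorem}
\label{T4}
For each $L\ge1$ there is a constant $C_L$ with the following property. Let $0<\varepsilon<1/2$, let $S\in\mathcal S(L,x_0)$, and let $s>0$ satisfy $s\ge C_L\,x_0\log(1/\varepsilon)$. Then the search of Sect.~\ref{Sect:scale}, followed by Gauss--Legendre quadrature in Eq.~(\ref{arc}), returns $\bar F(s)$ to within $\varepsilon$ after at most
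\[
C_L\log(1/\varepsilon)+2\log_2\log_2(2\kappa)
\]
evaluations.
\end{theorem}

For an unspliced lognormal severity, $x_0=0$ and every level $s>0$ is covered. The order $\log(1/\varepsilon)$ cannot be improved in general, by Theorem~\ref{T3}(b), because $\mathcal S(4,0)$ contains all mixtures of exponentials.

\section{Application to operational risk}

The total loss of an institution is a sum over units of measure. For independent units the L\'evy measures add. Both $\mathcal B$ and $\mathcal S(L,x_0)$ are closed under this operation. Theorems~\ref{T1}, \ref{T3} and \ref{T4} therefore hold for the total with the same constants, for any number of units in the respective class. The work within one evaluation still grows with the number of distinct units.

Some dependent models are covered as well. Ref.~\cite{Halperin} suggests driving the Poisson frequencies by common factors and integrating over the factors numerically. Suppose that $\lambda_i=\sum_jc_{ij}Z_j$, where $c_{ij}\ge0$ and the $Z_j\in\mathcal B$ are independent, for example gamma or lognormal. Suppose also that the severities have completely monotone densities, with MGFs $M_i$. The total loss then has
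\[
\Phi(z)=\sum_j\Phi_{Z_j}\Big(\sum_ic_{ij}\big(1-M_i(z)\big)\Big).
\]
Complete Bernstein functions are closed under composition \cite[Chapter 7]{SSV}, so the total lies in $\mathcal B$. No multidimensional integration over the factors is needed. At the 99.9\% level, the seven roots of Theorem~\ref{T1} give the tail probability with relative error below $10^{-9}$.

To compute VAR one must vary the level, and the evaluations in (\ref{upper}) can be reused for this. Replacing $s$ by $s'$ adds $(s'-s)z$ to $h$, and on $\tilde\varphi(nK)$ we have $|z|\le Cr\le Cn\kappa/s$. By the spare factor of two, (\ref{close}) remains true whenever $|s'-s|\le c_\eta\,\EE(s-S)_+$, for a suitable $c_\eta\in(0,1)$. Such levels still exceed $b$, and the proof of (\ref{upper}) used no other relation between $h$ and $\tilde h$. One set of evaluations thus gives the whole tail function on this interval.

\section{Summary}

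For the Bondesson class, we have found the exact exponential rate at which values of the MGF determine a tail probability. Once the scale is located, each complex value reduces the worst-case error asymptotically by the factor $86.28\ldots$, and each real value by the factor $1+\sqrt2$. These rates do not deteriorate under aggregation. For compound Poisson sums with lognormal or spliced severities, the convergence is geometric uniformly in the frequency, subject in the spliced case to the condition on the level in Theorem~\ref{T4}.

Theorem~\ref{T3} is asymptotic, and we have not quantified its $o(1)$ term; the fully explicit bound is (\ref{universal}). We have not determined the best constant in Theorem~\ref{T4} or the best dependence on $\kappa$, and we have not analyzed rounding errors.

\section*{Appendix A: Poles and total variation of the best approximation}

Counting zeros by Rolle's theorem is classical in this setting, see e.g. \cite{BSW}. Write $R_n=P/Q$ in lowest terms. Since $R_n$ is bounded on $[0,\infty)$, we have $\deg P\le\deg Q=d\le n$, and $Q$ has no zero there.

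For any real polynomial $P_1$ of degree at most $d$, the function $Qe^{-u}-P_1$ has at most $2d+1$ real zeros. This is because its derivative of order $d+1$ is $e^{-u}$ times a polynomial of degree $d$. Chebyshev's alternation theorem, applied after a M\"obius map of $[0,\infty]$ onto a compact interval, gives at least $n+d+2$ alternation points of $e_n$. So $e_n$ has at least $n+d+1$ positive zeros. It follows that $d=n$, and that $e^uR_n(u)=1$ has exactly $2n+1$ real solutions, all positive.

Now $(e^uR_n)'=e^uW/Q^2$, where $W=PQ+P'Q-PQ'$ is a nonzero polynomial of degree at most $2n$. By Rolle's theorem $W$ has $2n$ positive zeros, and hence no others. A multiple zero of $Q$ would be a zero of $W$, so all poles are simple. Between two adjacent negative poles, $e^uR_n$ would be monotone and unbounded at both ends. It would then take the value $1$, which is impossible. So there is at most one real pole, and for even $n$ there is none. This proves Eq.~(\ref{Rn}).

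Finally, the choice $P_1=P+cQ$ shows that $e_n$ takes each real value $c$ at most $2n+1$ times. Since $|e_n|\le E_n$,
\[
\int_0^\infty|e_n'(u)|\,du=\int_{-E_n}^{E_n}\#\{u>0:e_n(u)=c\}\,dc\le2(2n+1)E_n .
\]

\end{document}
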